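# When Is Do-validation Asymptotically Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordinary crossvalidation selects an asymptotically optimal bandwidth for every bounded density. Do-validation is more stable, but it rescales its bandwidth by a constant derived for smooth densities. We determine how much of the optimality survives. With the Epanechnikov kernel, do-validation is asymptotically optimal at a bounded density if and only if the minimal mean integrated squared error varies regularly in the sample size $n$ with index $-4/5$ or $0$. In the worst case over bounded densities, it asymptotically inflates the integrated squared error by a factor between 3.8 and 6. We then consider general fixed second order selection kernels, under mild regularity and tail conditions. The worst case factor is finite exactly when the Fourier transform of the kernel avoids the value one away from the origin. Otherwise the factor can exceed $\sqrt n$ along a subsequence. Finally, we construct one density at which ordinary crossvalidation is the only asymptotically optimal weighted combination of such bandwidths.

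Keywords: bandwidth choice, indirect crossvalidation, onesided kernels, regular variation, Stone's theorem.

## 1 Introduction

Two facts have shaped the reputation of the least-squares crossvalidation of Rudemo (1982) and Bowman (1984). It is asymptotically optimal for every bounded density (Stone, 1984), and for smooth densities its relative error decreases only like $n^{-1/10}$ (Hall and Marron, 1987). Indirect crossvalidation responds to the second fact. One crossvalidates an estimator with a different kernel and rescales the resulting bandwidth. Hart and Yi (1998) did this with onesided kernels in regression, and Martínez-Miranda, Nielsen and Sperlich (2009) treated densities. Savchuk, Hart and Sheather (2010) used symmetric kernels with negative tails. Mammen, Martínez Miranda, Nielsen and Sperlich (2011), MMNS hereafter, derived the limit law of weighted combinations of such bandwidths for smooth densities. They recommended do-validation, the average of the two onesided selectors.

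This paper asks what becomes of the first fact. At which densities is do-validation still optimal, and how much can it lose at the others?

Earlier work treats particular singularities. Cline and Hart (1991) and van Es (1992) studied kernel estimation and ordinary crossvalidation in the presence of jumps and kinks. Closest to our subject, Savchuk (2017) showed that finitely many kinks call for a different rescaling constant, the discrepancy being about 7% for the usual onesided kernels. Following the regression work of Savchuk, Hart and Sheather (2013), she considered "fully robust" kernels, for which the two constants agree. Related warnings are due to Loader (1999), on features missed by plug-in rules, and to Arlot (2008), on the constant factor lost by $V$-fold crossvalidation in regression.

We work with all bounded densities. For the Epanechnikov kernel we find the exact set on which do-validation is optimal. It has two separate parts: densities that have, or very nearly have, a square integrable second derivative, and densities so rough that the risk decreases more slowly than every power of $n$. Do-validation fails to be optimal at every other bounded density. No regularity of the risk is assumed here. Optimality itself forces regular variation, much as in the Mercerian theorems of Bingham, Goldie and Teugels (1987, Chapter 5).

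The loss of do-validation is nevertheless bounded. This distinguishes it from symmetric selection kernels with negative second moment, which can lose a power of $n$. We also prove a converse to Stone's theorem: no other choice of fixed kernels and weights, even negative weights, recovers optimality at all bounded densities.

Section 2 defines the selectors and Section 3 states the general theorems. Section 4 applies them to do-validation and its competitors. Section 5 returns to the simulation designs of MMNS. Proofs are in the Appendix.

## 2 The class of bandwidth selectors

Let $X_1,\ldots,X_n$ be independent with density $f$. Write $R(g)=\int g^2$, $\mu_2(g)=\int u^2g(u)\,du$, $\varphi_g(t)=\int e^{itu}g(u)\,du$, and $L_h=h^{-1}L(\cdot/h)$ for a kernel $L$. Put $\widehat f_{h,L}(x)=n^{-1}\sum_iL_h(X_i-x)$ and
$$\mathrm{CV}_L(h)=\int_{\mathbb R}\widehat f_{h,L}^{\,2}-\frac{2}{n^2}\sum_{i\ne k}L_h(X_i-X_k).\tag{1}$$
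The density is estimated with a kernel $K$. Indirect crossvalidation multiplies the minimizer of (1) by
$$C_L=\left\{\frac{R(K)\mu_2^2(L)}{R(L)\mu_2^2(K)}\right\}^{1/5}.$$
Replacing $L(u)$ by $C_LL(C_Lu)$ absorbs this factor. Unless stated otherwise, selection kernels are scaled in this way, so that $C_L=1$. The class of MMNS then consists of the bandwidths
$$\widehat h=\sum_{j=1}^Jw_j\widehat h_j,\qquad \sum_{j=1}^Jw_j=1,\tag{2}$$
where $\widehat h_j$ is a global minimizer of $\mathrm{CV}_{L_j}$ over $h>0$. Such a minimizer exists with probability tending to one. Kernels and weights do not depend on $n$.

We describe a kernel by its *profile*
$$\psi_L(t)=a_L|1-\varphi_L(t)|^2,\qquad a_L=R(K)/R(L),$$
and write $b=\psi_K$. With $\kappa=\mu_2^2(K)/4$,
$$\psi_L(t)\sim\kappa t^4\quad(t\to0),\qquad \psi_L(t)\to a_L\quad(t\to\infty).\tag{3}$$
Let $\check L(u)=L(-u)$ and $\gamma=L*\check L-L-\check L$. Then
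$$\mathrm{CV}_L(h)=\frac{R(L)}{nh}+\frac1{n^2}\sum_{i\ne k}\gamma_h(X_i-X_k),\qquad \varphi_\gamma=|1-\varphi_L|^2-1.\tag{4}$$
Thus the profile determines the criterion. We merge kernels with the same profile, and assume that the profiles in (2) are distinct and the weights nonzero.

Before scaling, the onesided local linear kernel derived from a symmetric density $K_0$ is
$$L(u)=(\lambda_0+\lambda_1u)K_0(u)\mathbf 1(u>0),\tag{5}$$
with coefficients determined by $\int L=1$ and $\int uL=0$. Do-validation averages the bandwidths obtained from $L$ and $\check L$, with $K_0=K$. These two kernels have the same profile. For criterion (1), where the integral extends over the whole line, do-validation is therefore the case $J=1$ with kernel (5).

## 3 Asymptotic theory

Let $\mathrm{ISE}(h)=\int(\widehat f_{h,K}-f)^2$, and let $h_0$ minimize its expectation $\mathrm{MISE}(h)$. The loss factor of $\widehat h$ is
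$$\rho_n=\mathrm{ISE}(\widehat h)\big/\inf_{h>0}\mathrm{ISE}(h),$$
with $\rho_n=\infty$ if $\widehat h\le0$. We call $\widehat h$ *asymptotically optimal at $f$* if $\rho_n\to1$ in probability. We use the following assumptions.

**(A1)** Each $L\in\{K,L_1,\ldots,L_J\}$ has $\int L=1$, $\int uL=0$ and $\mu_2(L)\ne0$. The function $uL(u)$ is absolutely continuous, and $|L(u)|+|(uL(u))'|\le Ce^{-c|u|}$ almost everywhere, for some $c,C>0$. The kernel $K$ is symmetric and nonnegative.

**(A2)** The density $f$ is bounded.

Say that $L$ is *dominated* if $a_L<1$ and $\psi_L(t)<b(t)$ for all $t>0$. Only our first theorem needs a further condition, which is verified for do-validation in Section 4.

**(A3)** The weights are positive, each $L_j$ is dominated or equal to $K$, and at least one is dominated.

Let $\Lambda(dt)=\pi^{-1}|\varphi_f(t)|^2dt$ on $(0,\infty)$, and define
$$U(T)=\int_0^Tt^4\,\Lambda(dt),\qquad G(T)=\Lambda(T,\infty).$$
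Consider two conditions of slow variation as $T\to\infty$:

- **(S)** $U(2T)/U(T)\to1$.
- **(R)** $G$ is positive and $G(2T)/G(T)\to1$.

The smooth case (S) includes all $f$ with a square integrable weak second derivative, since then $U(T)\to R(f'')$. The rough case (R) excludes every positive order of Sobolev smoothness.

**Theorem 1. *The domain of optimality.*** *Assume (A1)–(A3).*

*(i) The selector $\widehat h$ is asymptotically optimal at $f$ if and only if (S) or (R) holds.*

*(ii) We have $\widehat h/h_0\to1$ in probability if and only if (S) holds.*

*(iii) Condition (S) holds if and only if $n^{4/5}\mathrm{MISE}(h_0)$ is slowly varying in $n$. Condition (R) holds if and only if $\mathrm{MISE}(h_0)$ is slowly varying.*

The idea behind necessity is that the optimal bandwidth determines the derivative of the minimal risk with respect to $n$. If two criteria choose the same bandwidth at all sample sizes, their minimal values must decrease by the same amounts. For a dominated kernel this leaves no appreciable mass of $\Lambda$ at frequencies of order $1/h_0$. A further argument shows that a density cannot alternate between the two remaining regimes.

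**Theorem 2. *Bounded or polynomial loss.*** *Assume (A1), with $J=1$ and $L_1=L$.*

*(i) If $\varphi_L(t)\ne1$ for all $t>0$, then for every bounded density*
$$\rho_n\le\sup_{t>0}\frac{b(t)}{\psi_L(t)}\;\sup_{t>0}\frac{\psi_L(t)}{b(t)}+o_p(1),$$
*and both suprema are finite.*

*(ii) Otherwise there is a bounded continuous density at which $P(\rho_n>\sqrt n)\to1$ along a subsequence.*

*(iii) Case (i) applies to the kernel (5) whenever $K_0$ is continuous and nonincreasing on $[0,\infty)$.*

For the last general result put $v(L)=\int_0^\infty t^2\psi_L'(t)^2dt$. This number measures the noise of the selector. For $J=1$, the function $H_1$ in Theorem 1 of MMNS equals $2(u\gamma)'$. By Parseval's identity, their asymptotic variance of $n^{3/10}(\widehat h-h_0)$ is $v(L)$ times a factor depending only on $f$ and $K$.

**Theorem 3. *A converse to Stone's theorem.*** *There is a bounded density $f^*$, whose derivative is Hölder continuous with every exponent below one, such that the following hold at $f^*$ for all kernels satisfying (A1).*

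*(i) A selector (2) with real weights is asymptotically optimal if and only if $J=1$ and $L_1=K$ almost everywhere.*

*(ii) If $J=1$, then $P\{\rho_n\ge c_Kv(L_1)^{-2/5}\}\to1$ along a subsequence, where $c_K>0$ depends only on $K$.*

Thus robustness to kinks cannot be extended to all bounded densities. Also, as the asymptotic variance of a selection kernel approaches zero, its worst case loss must tend to infinity.

## 4 Do-validation and its competitors

MMNS use the Epanechnikov kernel $K(u)=\frac34(1-u^2)_+$.

**Theorem 4. *Do-validation with the Epanechnikov kernel.*** *The selection kernel is dominated, so Theorem 1 applies. For every bounded density, $P(\rho_n<6)\to1$. At $f^*$, $P(\rho_n>3.8)\to1$ along a subsequence.*

The Laplace kernel $K(u)=e^{-|u|}/2$ gives a second example. Here (5) is $(2-u)e^{-u}\mathbf 1(u>0)$, and after scaling
$$b(t)=\frac{t^4}{(1+t^2)^2},\qquad \psi_L(t)=\frac{t^4}{(1+5^{2/5}t^2)^2}.$$
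Domination is immediate, and the bound in Theorem 2 equals $5^{4/5}$. We have not verified domination for other onesided kernels, nor determined the exact worst case constant in Theorem 4.

By Theorem 1, averaging do-validation with ordinary crossvalidation does not enlarge its domain of optimality, however small the positive weight given to do-validation.

Suppose next that $L$ is symmetric and $\mu_2(L)<0$. Then $\varphi_L$ is real, exceeds one near the origin and tends to zero, so it crosses one. Theorem 2(ii) applies. This covers each fixed kernel $(1+\alpha)\phi(u)-\alpha\sigma^{-1}\phi(u/\sigma)$ of Savchuk, Hart and Sheather (2010) with $\alpha\sigma^2>1+\alpha$, where $\phi$ is the standard normal density. Their versions with parameters depending on $n$ lie outside our class. Onesided local linear kernels also have a negative second moment, but their Fourier transforms are complex and can pass around the point one.

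## 5 Remarks on the simulation designs

For a gamma density with shape $p\ge1$, we have $|\varphi_f(t)|^2\sim ct^{-2p}$. Epanechnikov do-validation is therefore asymptotically optimal exactly when $p\ge5/2$. The boundary value is included although $R(f'')=\infty$ there. Designs 4, 5 and 6 of MMNS all contain a component with $p=9/4$, so they lie outside the domain of optimality. Theorem 1 does not say that the loss at these designs is large.

The large losses in our proofs come from an oscillation that is worth estimating with $K$ but not with the noisier selection kernel. The trimodal design 3 has a similar shape. For $n=100$, Table 2 of the MMNS preprint reports a mean ISE of 0.115 for do-validation, against 0.070 for crossvalidation and 0.046 for $h_0$. This is consistent with the same mechanism, although our results are asymptotic.

## Appendix

Throughout, $c$ and $C$ are positive constants and $r=R(K)$. For a bounded function $\psi\ge0$ and real $n>0$ put
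$$B_\psi(h)=\int\psi(ht)\Lambda(dt),\qquad M_\psi(n,h)=\frac r{nh}+B_\psi(h),\qquad m_\psi(n)=\inf_hM_\psi(n,h).$$
We omit the index when $\psi=b$, and write $j$ for the index $\psi_{L_j}$. Note that $m_\psi(n)$ is nonincreasing and $nm_\psi(n)$ is nondecreasing and concave.

The usual Fourier expression for the risk (Watson and Leadbetter, 1963) gives $0\le M(n,h)-\mathrm{MISE}(h)\le R(f)/n$. By (3), and because $\varphi_K(t)<1$ for $t>0$, every profile $\psi$ satisfies
$$\psi(t)\le C\min(t^4,1),\qquad b(t)\ge c\min(t^4,1),\qquad B_\psi(h)\ge c\min(h^4,1).\tag{6}$$
The last bound uses only that $|\varphi_f|\ge1/2$ near zero. It follows that $cn^{-4/5}\le m_\psi(n)\to0$.

Call a sequence $g_n$ *nearly optimal for $\psi$* if $M_\psi(n,g_n)\sim m_\psi(n)$. By (6), such a sequence tends to zero.

The first lemma is a version of Stone's (1984) approximation that allows a jump of the kernel at zero and includes a rate.

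**Lemma 1.** *Assume (A1) and (A2), and let $\epsilon_n=n^{-1/20}$ and $\psi=\psi_L$. There are random variables $Z_n$ such that, with probability tending to one, for all $h>0$,*
$$|\mathrm{ISE}(h)-M(n,h)|\le\epsilon_nM(n,h),\qquad |a_L\{\mathrm{CV}_L(h)-Z_n\}-M_\psi(n,h)|\le\epsilon_nM_\psi(n,h).$$

*Proof.* Let $P_n$ be the empirical measure and $P$ the law of $X_1$. Hoeffding's decomposition of (4) gives, uniformly in $h$,
$$\mathrm{CV}_L(h)=Z_n+M_\psi(n,h)/a_L+2(P_n-P)g^h+W_\gamma(h)+O(n^{-1}).$$
Here $Z_n=-R(f)-2(P_n-P)f$, $g^h=f+\gamma_h*f$, and $W_\gamma$ is the degenerate part of the second term in (4). Similarly,
$$\mathrm{ISE}(h)=M(n,h)+2(P_n-P)g^h+W_{K*K}(h)+O(n^{-1}),$$
now with $g^h=(K*K-K)_h*f$ and $\psi=b$. We treat both expansions together.

By (A1), the functions $(u\gamma)'$ and $(u(K*K))'$ are bounded and integrable. Together with Parseval's identity this gives
$$\|g^h\|_\infty+\|h\partial_hg^h\|_\infty+|hB_\psi'(h)|\le C,\qquad P(g^h)^2\le CB_\psi(h).$$
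For fixed $\eta>0$, Bernstein's inequality bounds the probability that $|(P_n-P)g^h|>\eta\epsilon_nM_\psi(n,h)$ by $2\exp(-c_\eta n^{1/10})$. Apply this on a grid of $[n^{-2},n]$ with mesh $1/n$ in $\log h$, and interpolate using the derivative bounds. For $h<n^{-2}$ use $M_\psi\ge rn$. For $h\ge n$ use $M_\psi\asymp1$ and $\|g^h-g^n\|_\infty\le C/n$. The linear term is thus $o_p(\epsilon_n)M_\psi$, uniformly in $h$.

For the degenerate term, $EW_\gamma(h)^2\le C/(n^2h)$. The same bound holds for $hW_\gamma'(h)=-W_{(u\gamma)'}(h)$. Integrating the derivative gives
$$E\sup_{H\le h\le2H}|W_\gamma(h)|\le Cn^{-1}H^{-1/2}.$$
On this interval $M_\psi\ge c\max\{(nH)^{-1},n^{-4/5}\}$. Summing over $H=2^k$, $k\in\mathbb Z$, we obtain
$$E\sup_h\frac{|W_\gamma(h)|}{M_\psi(n,h)}\le C\sum_H\min(H^{1/2},n^{-1/5}H^{-1/2})=O(n^{-1/10}).$$
The same argument applies to $W_{K*K}$. ∎

The criteria are almost surely continuous in $h$. Hence, with probability tending to one, $\widehat h_j$ exists and
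$$M_j(n,\widehat h_j)\le(1+3\epsilon_n)m_j(n).\tag{7}$$
Also $\rho_n=\{1+o_p(1)\}M(n,\widehat h)/m(n)$ when $\widehat h>0$. Limit statements that hold for all deterministic nearly optimal sequences therefore hold in probability for the $\widehat h_j$.

**Lemma 2.** *Let $\psi$ be a profile with limit $a$ at infinity, and let $g_n$ be nearly optimal for $\psi$.*

*(a) Under (S), $g_n\sim h_0$, every sequence equivalent to $h_0$ is nearly optimal for $b$, and $m(qn)/m(n)\to q^{-4/5}$ for all $q>0$.*

*(b) Under (R), $m$ is slowly varying, $m_\psi\sim am$, and $B(h)\sim G(1/h)$ as $h\to0$. Moreover $(ng_n)^{-1}=o(m(n))$ and $G(1/g_n)\sim m(n)$.*

*Proof.* Both parts begin with a standard comparison of tails and truncated moments; see Feller (1971, VIII.9).

(a) For $\eta\in(0,1)$ and large $T$, a dyadic decomposition gives
$$G(T)\le\sum_{k\ge0}(2^kT)^{-4}\eta(1+\eta)^kU(T).$$
So $G(T)=o(T^{-4}U(T))$. Split $B_\psi(h)$ at $t=\delta/h$ and let $\delta\to0$ after $h\to0$. By (3), $B_\psi(h)\sim\kappa h^4U(1/h)$.

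Choose $s_n\to0$ with $r/(ns_n)=4\kappa s_n^4U(1/s_n)$. Then, locally uniformly in $x>0$,
$$r^{-1}ns_nM_\psi(qn,s_nx)\to(qx)^{-1}+x^4/4.$$
The variance term prevents nearly optimal values of $x$ from tending to zero. They cannot tend to infinity either, because $B_\psi\sim B$ at zero and, by (6), $B$ is comparable to a nondecreasing function. Minimizing the limit gives all assertions.

(b) Now
$$T^{-4}U(T)\le O(T^{-4})+\sum_{k\ge0}16^{-k}\eta(1+\eta)^kG(T),$$
so $T^{-4}U(T)=o(G(T))$. Splitting at $t=A/h$ with $A$ large gives $B_\psi(h)\sim aG(1/h)$.

If $q>1$ and $h$ minimizes $M(qn,\cdot)$, then $m(qn)\le m(n)\le M(n,qh)\sim m(qn)$. Thus $m$ is slowly varying, and $m_\psi(n)\sim am(an)\sim am(n)$. Finally, $m_\psi(2n)\le M_\psi(n,g_n)-r/(2ng_n)$ shows that the variance term at $g_n$ is $o(m(n))$. Hence $G(1/g_n)\sim m(n)$. ∎

The next lemma is the main step.

**Lemma 3.** *Let $\chi_1,\ldots,\chi_J$ be continuous functions with $0\le\chi_j\le b$ and limits $a_j$ at infinity. Let $w_j>0$ sum to one, and suppose that $\bar\chi=\sum w_j\chi_j$ satisfies $\inf_{t\ge\delta}(b-\bar\chi)(t)>0$ for all $\delta>0$. Put $D=m-\sum w_jm_{\chi_j}\ge0$. If*
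$$D(n)\le D(Qn)+o(m(n))\quad\text{for every }Q>1,\tag{8}$$
*as $n\to\infty$ through the reals, then (S) or (R) holds.*

*Proof.* Let $h_n$ minimize $M(n,\cdot)$ and put $T_n=nm(n)/r$. Then $T_n\ge1/h_n$. The function $T_n$ is continuous in $n$ and tends to infinity, and $T_n\le T_{qn}\le qT_n$ for $q\ge1$. By (6),
$$\int\min\{(t/T_n)^4,1\}\,\Lambda(dt)\le\int\min\{(h_nt)^4,1\}\,\Lambda(dt)\le Cm(n).\tag{9}$$

*Step 1: intermediate frequencies are negligible.* We show that
$$\Lambda(\delta/h_n,AT_n]=o(m(n))\quad\text{for all }0<\delta\le1\le A.\tag{10}$$
By (9), any sequence of values $n\to\infty$ has a subsequence along which $G(AT_n)/m(n)\to F(A)$ for all positive integers $A$. It suffices to prove (10) along this subsequence. Let $\theta=\lim_{A\to\infty}F(A)$ and $\bar a=\sum w_ja_j$.

Fix $Q>1$. Since $m_{\chi_j}(Qn)\le m(n)$, the infimum defining it can be restricted to $h\ge1/(2QT_n)$. Hence
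$$m_{\chi_j}(Qn)\ge G(AT_n)\inf_{u\ge A/(2Q)}\chi_j(u).$$
Letting $n\to\infty$ and then $A\to\infty$ gives $\liminf m_{\chi_j}(Qn)/m(n)\ge a_j\theta$.

Next evaluate $M(Qn,\cdot)$ at $\eta/T_n$, and split the integral at $AT_n$ and $A'T_n$, where $A<A'$. By (6) and (9),
$$\limsup_n\frac{m(Qn)}{m(n)}\le\frac1{Q\eta}+C(\eta A)^4+C\{F(A)-F(A')\}+F(A')\sup_{u\ge\eta A'}b(u).$$
Let $A'\to\infty$, $Q\to\infty$, $\eta\to0$ and $A\to\infty$, in this order. The right side tends to $\theta$. With (8), these two bounds yield
$$\limsup D(n)/m(n)\le(1-\bar a)\theta.$$

On the other hand, $m_{\chi_j}(n)\le M_{\chi_j}(n,h_n)$, so
$$D(n)\ge\int(b-\bar\chi)(h_nt)\Lambda(dt)\ge c_\delta\Lambda(\delta/h_n,AT_n]+G(A'T_n)\inf_{u\ge A'}(b-\bar\chi)(u).$$
After division by $m(n)$, the last term tends to $(1-\bar a)\theta$ as $n\to\infty$ and then $A'\to\infty$. This proves (10).

*Step 2: the two regimes cannot alternate.* Define the bounded quantities
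$$\alpha_n=\frac1{h_nT_n},\qquad \beta_n=\frac{\kappa h_n^4U(1/h_n)}{m(n)},\qquad \theta_n=\frac{G(T_n)}{m(n)}.$$
By (3) and (10), for fixed $q,x>0$,
$$M(qn,xh_n)/m(n)=\alpha_n/(qx)+\beta_nx^4+\theta_n+o(1).$$
For $q=1$ the left side has its minimum, equal to one, at $x=1$. Passing to convergent subsequences, we find
$$\alpha_n=4\beta_n+o(1),\qquad 5\beta_n=1-\theta_n+o(1).\tag{11}$$
The choice $q=32$, $x=1/2$ now gives $m(32n)/m(n)\le(1+15\theta_n)/16+o(1)$. By (10), $G(T_{qn})=G(T_n)+o(m(n))$ uniformly in $1\le q\le32$. Therefore
$$\theta_{32n}\ge\frac{16\theta_n}{1+15\theta_n}-o(1),\qquad \inf_{1\le q\le32}\theta_{qn}\ge\theta_n-o(1).\tag{12}$$

The map $\theta\mapsto16\theta/(1+15\theta)$ is increasing, and exceeds $\theta$ by a positive margin on each interval $[\eta,1-\eta]$. Suppose that $\limsup\theta_n>0$, and take any small $\eta$ below this value. Start from a sufficiently large $n$ with $\theta_n>\eta$. By the first inequality in (12), the sequence $\theta_{32^kn}$ reaches $1-\eta$ and stays above it. The second inequality covers the sample sizes in between. Since $\limsup\theta_n\le1$ by (11), either $\theta_n\to0$ or $\theta_n\to1$.

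*Step 3: identification.* If $\theta_n\to1$, then (10) gives $G(2T_n)\sim G(T_n)$. As $T_n$ takes all large values, (R) holds. If $\theta_n\to0$, then (11) gives $h_nT_n\to5/4$ and $U(T_n)\ge U(1/h_n)\ge cT_n^4m(n)$. By (10), $U(2T_n)-U(T_n)=o(T_n^4m(n))$. Thus (S) holds. ∎

**Proof of Theorem 1.** Lemma 2 gives all the consequences of (S) and (R) claimed in the theorem. Under (R), note that the last two properties in Lemma 2(b) pass to convex combinations by monotonicity.

Suppose that $\widehat h$ is asymptotically optimal. Events of probability tending to one are eventually nonempty. So there are deterministic $g_{j,n}$ satisfying (7) such that $g_n=\sum w_jg_{j,n}$ is nearly optimal for $b$. Extend these sequences to real $n$ by rounding, which changes relative errors by $O(1/n)$. For $q>1$,
$$m(n/q)\le M(n,g_n)+\frac{(q-1)r}{ng_n},\qquad m_j(qn)\le M_j(n,g_{j,n})-\frac{(q-1)r}{qng_{j,n}}.\tag{13}$$
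Put $\bar m=\sum w_jm_j\le m$. Since $1/g_n\le\sum w_j/g_{j,n}$,
$$m(n/q)-m(n)\le q\{\bar m(n)-\bar m(qn)\}+o(m(n)).$$
Take $q=Q^{1/k}$ and add these inequalities at $qn,\ldots,q^kn$. Using $\bar m(qn)\le\bar m(n)$ and $q\bar m(qQn)\ge\bar m(Qn)$, we get
$$m(n)-m(Qn)\le\bar m(n)-\bar m(Qn)+\{q-1+o(1)\}m(n).$$
As $k$ is arbitrary, (8) holds with $\chi_j=\psi_{L_j}$. Lemma 3 completes the proof of (i).

If $\widehat h/h_0\to1$ in probability, choose $g_{j,n}$ satisfying (7) with $g_n\sim h_0$. Use $h_0$ in place of $g_n$ in the first inequality of (13). The rate in (7) gives
$$m(n/q)-m(n)\le\{q+o(1)\}\{\bar m(n)-\bar m(qn)\}+O(\epsilon_nm(n)).$$
This can be summed over all $q^kn$, $k\ge1$, and yields $m(n)\le q\bar m(n)+o(m(n))$. Since $q>1$ is arbitrary, $D=o(m)$, and Lemma 3 applies. Case (R) is impossible, since it would give $\bar m/m\to\sum w_ja_{L_j}<1$. This proves (ii).

For (iii), recall that $\mathrm{MISE}(h_0)\sim m(n)$. If $m$ is slowly varying, apply Lemma 3 with $\chi=0$, for which $D=m$. If $n^{4/5}m(n)$ is slowly varying, take $\chi(t)=b(2t)/16$. Then $\chi<b$ on $(0,\infty)$, because $1-\cos2u<4(1-\cos u)$ almost everywhere. Also $m_\chi(n)=m(n/32)/16\sim m(n)$, so Lemma 3 applies again. In both cases Lemma 2 identifies which of (S) and (R) holds. ∎

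Our examples start from the Fejér density $f_0$, with $\varphi_{f_0}(t)=(1-|t|)_+$. It is bounded, as are all its derivatives. Suppose that $\sum|e_k|\le1$ and that the intervals $[\omega_k-1,\omega_k+1]$ are disjoint subsets of $(1,\infty)$. Then
$$f(x)=f_0(x)\Big\{1+\sum_ke_k\cos\omega_kx\Big\}\tag{14}$$
is a bounded continuous density. Its measure $\Lambda$ consists of that of $f_0$ together with mass $e_k^2R(f_0)/2$ on the $k$th interval. For instance, $e_k=k^{-2}$ and $\omega_k=2^k$, $k\ge2$, give a density satisfying (R).

**Proof of Theorem 2.** Write $\psi=\psi_L$.

(i) By (3) and continuity, both suprema are finite and at least one. Hence $M\le\sup(b/\psi)M_\psi$ and $M_\psi\le\sup(\psi/b)M$. Apply (7).

(ii) Let $\varphi_L(t_0)=1$ with $t_0>0$, so that $\psi(t)=O((t-t_0)^2)$. In (14) take $\omega_k=2^{\omega_{k-1}}$ and $e_k=1/\omega_{k-1}$ for $k\ge1$, starting from $\omega_0=2$. Put $\omega=\omega_k$ and $n=\omega^3$.

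The earlier terms have frequencies $O(\log\omega)$, and the later terms have total mass $O(\omega^{-2})$. On $[\omega-1,\omega+1]$ we have $\psi(t_0t/\omega)=O(\omega^{-2})$. Thus $M_\psi(n,t_0/\omega)=O(\omega^{-2})$.

By (7), the variance term forces $\widehat h\ge c/\omega$ with probability tending to one. Then (6) gives $M(n,\widehat h)\ge ce_k^2\ge c(\log n)^{-2}$. But
$$m(n)\le M(n,\omega^{-7/5})=O(\omega^{-8/5})=O(n^{-8/15}),$$
and $8/15>1/2$.

(iii) We use an orthogonality argument of the kind that locates the zeros of least-squares prediction filters. Take $L$ as in (5), unscaled, and fix $s\ne0$. Let $\ell$ be the projection of $e^{isu}$ on the linear functions in $L^2((0,\infty),K_0(u)du)$, and put $\zeta(u)=e^{isu}-\ell(u)$. Then $\int L\zeta=0$ and $\int L\ell=\ell(0)$, so $\zeta(0)=1-\varphi_L(s)$.

The function $\zeta'-is\zeta$ is linear, hence orthogonal to $\zeta$. Consequently
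$$\int_0^\infty(|\zeta|^2)'K_0=2\,\mathrm{Re}\int_0^\infty is|\zeta|^2K_0=0.$$
Integration by parts gives
$$K_0(0)\,|1-\varphi_L(s)|^2=\int_0^\infty|\zeta|^2\,d(-K_0).$$
The measure on the right is nonnegative, nonzero and has no atoms. The zeros of $\zeta$ are isolated. The integral is therefore positive. ∎

**Lemma 4.** *There is a density $f^*$ with the regularity stated in Theorem 3 and the following property. Let $\beta>0$, and let $\nu$ be a measure on $(0,\infty)$ with $\int\min(t^4,1)\,d\nu<\infty$. Given $K$, there are integers $n_k\to\infty$ and numbers $s_k>0$ such that, for every profile $\psi$,*
$$r^{-1}n_ks_kM_\psi(n_k,s_kx)\to N_\psi(x):=\frac1x+\beta x^4+\int\psi(xt)\,\nu(dt)$$
*locally uniformly in $x>0$. Nearly optimal bandwidths for $\psi$, divided by $s_k$, approach the set of minimizers of $N_\psi$.*

*Proof.* List as $\nu_1,\nu_2,\ldots$ the measures with finitely many atoms whose locations and masses are positive rationals. Let each occur infinitely often. We construct $f^*=f_0(1+\sum p_k)$ recursively.

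Suppose that the measure $\Lambda$ of $f_0(1+\sum_{l<k}p_l)$ is supported in $[0,\Omega_k]$, where $\Omega_k\ge1$, and has fourth moment $u_k$. If $t_i$ are the atoms of $\nu_k$, put
$$p_k(x)=\sum_ie_i\cos(t_ix/s_k),\qquad e_i^2R(f_0)/2=u_ks_k^4\,\nu_k\{t_i\}.$$
Write $|\nu_k|$ for total mass. Choose $s_k$ so small that:

- the intervals $[t_i/s_k-1,t_i/s_k+1]$ are disjoint and lie beyond $\Omega_k$;
- the Hölder norm of $p_k$ of order $2-1/k$, including the supremum norm, is at most $2^{-k}$;
- each of $s_k\Omega_k$, $u_ks_k^4\Omega_k^4$ and $s_k|\nu_k|$ is at most $1/k$;
- $u_ks_k^4|\nu_k|\le2^{-k}u_ls_l^4$ for all $l<k$.

The second requirement is possible because $e_i=O(s_k^2)$, and it gives the regularity of $f^*$. For this density, locally uniformly in $x$,
$$\frac{B_\psi(s_kx)}{u_ks_k^4}=\kappa x^4+\int\psi(xt)\,\nu_k(dt)+o(1).$$
Indeed, the earlier terms give $\kappa x^4+o(1)$ by (3). The $k$th gives the integral up to $O(s_k|\nu_k|)$, since $\psi$ is Lipschitz. The later ones contribute $O(2^{-k})$.

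Choose a subsequence along which $\min(t^4,1)\nu_k$ converges weakly on $(0,\infty)$ to $(\kappa/\beta)\min(t^4,1)\nu$. Put $n_k=\lceil r\beta/(\kappa u_ks_k^5)\rceil$. The stated convergence follows, because $\psi(xt)/\min(t^4,1)$ is jointly continuous, and is bounded for $x$ in compact sets.

It remains to confine nearly optimal values of $x$ to a compact set. The variance term excludes small $x$. For a small fixed $\delta$, we have $B_\psi(h)\ge\kappa u_kh^4/2$ when $h\le\delta/\Omega_k$. For larger $h$, (6) gives $B_\psi(h)\ge c\Omega_k^{-4}\ge cku_ks_k^4$. These bounds exclude large $x$. ∎

**Proof of Theorem 3.** (i) Sufficiency follows from Lemma 1. For necessity, consider the Mellin transforms
$$I_\psi(z)=\int_0^\infty\psi(t)t^{-z-1}dt.$$
They are analytic for $0<\mathrm{Re}\,z<4$ and determine the profiles. We can therefore fix a real $z\in(0,4)$ at which distinct profiles among $b,\psi_{L_1},\ldots,\psi_{L_J}$ have distinct transforms. Denote these positive values by $I_0,I_1,\ldots,I_J$.

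Apply Lemma 4 with $\beta=1$ and $\nu(dt)=yt^{-z-1}dt$. Then $N_j(x)=x^{-1}+x^4+yI_jx^z$ has the unique minimizer $\xi(yI_j)$, where $\xi(y)$ is the positive root of $4\xi^5+zy\xi^{z+1}=1$. Asymptotic optimality at $f^*$ implies
$$\sum_jw_j\,\xi(yI_j)=\xi(yI_0)\quad\text{for all }y>0.$$
The function $\xi$ is real analytic on a neighbourhood of $[0,\infty)$, is positive, and tends to zero at infinity. It is not a polynomial, so infinitely many of its Taylor coefficients at zero are nonzero. Hence $\sum_jw_jI_j^k=I_0^k$ for infinitely many $k$.

After collecting equal bases in this identity, the largest base with a nonzero coefficient would dominate. So all coefficients vanish, which means that $J=1$ and $\psi_{L_1}=b$.

By (3), $R(L_1)=R(K)$ and $|1-\varphi_{L_1}|=1-\varphi_K$. On the circle with centre one and radius $1-\varphi_K(t)$, the unique point nearest the origin is $\varphi_K(t)$. Thus $|\varphi_{L_1}|\ge|\varphi_K|$, with equality only where the transforms agree. Parseval's identity now gives $L_1=K$ almost everywhere.

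(ii) Since $\rho_n\ge1$, we may assume that $v=v(L_1)\le1$. Write $\psi=\psi_{L_1}$ and $a=a_{L_1}$. The Cauchy–Schwarz inequality gives $|\psi(x)-a|\le(v/x)^{1/2}$.

In Lemma 4 take $\beta=1$, and let $\nu$ be a mass $v^{-1/2}$ at one. Then $N_\psi(x)-av^{-1/2}$ is at least $x^{-1}-x^{-1/2}$, and at $x=1$ it is at most 3. Every minimizer therefore exceeds $1/6$, and there $N_b\ge cv^{-1/2}$ by (6). However, $\min N_b\le N_b(v^{1/10})\le Cv^{-1/10}$. Both constants depend only on $K$. ∎

**Proof of Theorem 4.** In this proof $L$ denotes the unscaled kernel
$$L(u)=\tfrac{12}{19}(8-15u)(1-u^2),\qquad 0<u<1.$$
It has $R(L)=56832/12635$ and $\mu_2(L)=-11/95$. Thus $C_L=0.53713\ldots$, and the profile is
$$\psi(t)=a|1-\varphi_L(s)|^2,\qquad t=C_Ls,\qquad a=0.24834\ldots$$
Also $\varphi_K(t)=3(\sin t-t\cos t)/t^3$.

*The range $0<s\le6$.* Two integrations by parts give $\varphi_L(s)-1=\frac{11}{190}s^2Ee^{isY}$, where $Y$ has density $\frac{10}{11}u(1-u)^3(19+9u)$ on $(0,1)$. Its first four moments are $80/231$, $47/308$, $6/77$ and $61/1386$. Let $Y'$ be an independent copy. Taylor bounds for the cosine, applied to $Y-EY$ and to $Y-Y'$, give
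$$(1-0.01633s^2)^2\le|Ee^{isY}|^2\le1-0.032659s^2+0.000494s^4.\tag{15}$$
Likewise $1-\varphi_K(t)=t^2p(t)/10$, where $p$ is the characteristic function of the density $10\int_{|u|}^\infty(y-|u|)K(y)dy$. Its expansion is $p(t)=1-t^2/28+t^4/1512-t^6/133056+\cdots$. Since $p^2$ is also a real characteristic function, it lies above its Taylor polynomial of degree six:
$$p(t)^2\ge1-t^2/14+0.002598t^4-0.0000623t^6.$$
Now $\psi(t)/b(t)=|Ee^{isY}|^2/p(t)^2$, and on this range
$$p(t)^2-|Ee^{isY}|^2\ge s^2\,(0.01205-0.000278s^2-0.0000015s^4)>0.$$
So $\psi<b$. From (15) and $|p|\le1$ we also get $b/\psi<5.9$.

*The range $s\ge6$.* Direct integration gives
$$\tfrac{19}{12}\varphi_L(s)=\frac{8i}s+\frac{15}{s^2}+\frac{16i}{s^3}+\frac{90}{s^4}+e^{is}\Big(\frac{14}{s^2}+\frac{74i}{s^3}-\frac{90}{s^4}\Big).$$
Accordingly $1-\varphi_L=E_1+e^{is}E_2$, with
$$|E_2|^2=\frac{144}{361s^4}\Big(196+\frac{2956}{s^2}+\frac{8100}{s^4}\Big),\qquad |E_1|^2=1+\frac{2376}{361s^2}+|E_2|^2.$$
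Hence $|E_2|\le10.66s^{-2}$ and $|E_1|+|E_2|<1.424$, so $\psi<0.504$. Here $t\ge3.222$. On $[3.222,2\pi]$ we have $\varphi_K\le3/t^2<0.289$, and beyond $2\pi$ we have $|\varphi_K|<0.09$. Thus $b>0.505>\psi$, which completes the proof of domination.

Next, $d=|E_1|-|E_2|$ is a positive lower bound for $|1-\varphi_L|$, and satisfies $d^2+21.32\,d\,s^{-2}\ge1+6.58s^{-2}$. It follows that
$$d\ge0.83\quad(s\ge6),\qquad d\ge0.895\quad(s\ge8),\qquad d^2\ge1-14.8s^{-2}.\tag{16}$$
For $s\le8$, the argument $t$ lies before the first zero $4.49\ldots$ of $\varphi_K$, so $b\le1$. Everywhere $b\le1.09^2$, since $\min\varphi_K=-0.086\ldots$. As $1/a<4.027$, we obtain $\sup b/\psi<5.98$. Theorem 2(i) gives the upper bound.

*The lower bound.* We first bound $s\{1-|1-\varphi_L(s)|^2\}$. For $s\ge6$ it is below 2.47 by (16). For $s\le6$, (15) bounds it by the polynomial
$$s-(11/190)^2s^5(1-0.01633s^2)^2,$$
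whose maximum on $[0,6]$ is $2.420\ldots$, attained near $s=3.17$. Since $aC_L<0.1334$,
$$S:=\sup_{x>0}x\{a-\psi(x)\}<0.33.$$
In Lemma 4 let $\nu$ be a mass $1/0.33$ at one. Then
$$N_\psi(x)\ge\frac a{0.33}+\frac{1-S/0.33}{x}.$$
As $\beta\to0$ we have $\min N_\psi\to a/0.33$, so all minimizers tend to infinity. At these points $N_b\ge1/0.33-o(1)$. On the other hand $\min N_b\le N_b(1.6)$, and $b(1.6)<0.0547$. The ratio is therefore at least
$$(0.33/1.6+0.0547)^{-1}-o(1)>3.83-o(1).$$
Fixing $\beta$ sufficiently small completes the proof. ∎
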